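# On the number of splitting sweeps needed between Arnoldi-type cycles for computing PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many PageRank solvers alternate a few Arnoldi-type (refined Arnoldi) cycles with $k$ sweeps of a convergent splitting iteration. We ask how large $k$ must be for the alternation to converge for every column-stochastic link matrix of order $n$. Let $\rho$ be the contraction factor of one sweep, put $\ell_n=\log n/\log(1/\rho)$, and fix the number of cycles and the subspace dimension $m\ge3$. For unweighted cycles, or continuously chosen diagonal weights of bounded condition number, the answer is $\frac12\ell_n+O(\log\log n)$ for local convergence and $\frac34\ell_n+O(\log\log n)$ for global convergence. Below the first threshold the method can fail from the uniform vector. Below the second it can have a positive fixed point far from the PageRank vector. With the residual weights of the adaptive GArnoldi method and an odd number of cycles, global convergence needs even more sweeps, at least $\ell_n-O(\log\log n)$.

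**AMS classification:** 65F15, 65F10.

## 1 Introduction

PageRank orders the pages of a network by the stationary distribution of a random surfer. Let $P\in\mathbb R^{n\times n}$ be column stochastic, with weighted links allowed. Let $e$ be the all-ones vector, $v=e/n$, and $\alpha\in(0,1)$ the damping factor. The Google matrix and the PageRank vector are defined by
$$A=\alpha P+(1-\alpha)ve^T,\qquad A\pi=\pi,\qquad e^T\pi=1 .$$
Equivalently, $(I-\alpha P)\pi=(1-\alpha)v$.

The power method is slow for $\alpha$ near 1, and two kinds of remedy have been developed. Gleich et al. [2] introduced the inner-outer splitting iteration. Golub and Greif [3] introduced the Arnoldi-type method, which uses Jia's refined vectors [4] with the known eigenvalue 1. Yin et al. [5] equipped it with residual weights of the kind used by Essai [6], obtaining the adaptive GArnoldi method.

The two kinds are often alternated. Wu and Wei [7] combined power steps with thick restarted Arnoldi. Wu et al. [8] combined them with the Arnoldi-type method, partly to avoid stagnation. Wen et al. [9] combined GArnoldi with a multi-step splitting. Meng, Dong and Feng [1] proposed the multi-step splitting MIIO and the hybrid GArnoldi-MIIO. Frahm et al. [10] observed on university webs that their Arnoldi iteration failed without intermediate power steps, and chose the number of these steps by experiment.

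The convergence estimates for the hybrids in [1] concern one passage from $k$ sweeps to an Arnoldi cycle. They depend on the eigenvector expansion of the current iterate, which the cycle then changes, so they do not decide whether the alternation converges. For alternating Anderson acceleration, He and Leveque [11] prove convergence for Euclidean contractions and give further sufficient conditions for diagonalizable matrices with real spectrum. These results do not cover general link matrices, for which $\|P\|_2$ can reach $\sqrt n$. The divergent Anderson iterations of Quartz et al. [12] use nonlinear maps.

This paper asks **how many sweeps must separate two Arnoldi phases to guarantee convergence**. We know of no earlier result that determines even the order of this number. For subspace dimension $m\ge3$, the worst-case answers are as follows.

| Weights | Starting vector | Sweeps needed |
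|---|---|---|
| none, or bounded and continuous | near $\pi$ | $\frac12\ell_n+O(\log\log n)$ |
| none, or bounded and continuous | any probability vector | $\frac34\ell_n+O(\log\log n)$ |
| residual weights, odd number of cycles | any probability vector | at least $\ell_n-O(\log\log n)$ |

We work in exact arithmetic with prescribed numbers of sweeps and inner steps. Adaptive switching rules and thick restarting are not analyzed.

Section 2 defines the algorithm. Section 3 proves the upper bounds, constructs one family of link matrices, and derives the three lower bounds from it. Section 4 concludes.

## 2 Preliminaries

### 2.1 The MIIO iteration for PageRank

Let $0<\beta<\alpha$. A sweep of MIIO [1, Algorithm 4] first takes $m_1$ steps $x\leftarrow\alpha Px+(1-\alpha)v$. It then freezes $f=(\alpha-\beta)Px+(1-\alpha)v$ and takes $j\ge1$ steps $x\leftarrow\beta Px+f$. Subtracting $\pi$ shows that a sweep is the map
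$$S(x)=\pi+\tau(P)(x-\pi),\qquad \tau(\lambda)=(\alpha\lambda)^{m_1}\Big[(\beta\lambda)^j+(\alpha-\beta)\lambda\sum_{i<j}(\beta\lambda)^i\Big].$$
The coefficients of $\tau$ are nonnegative, so
$$\rho:=\|\tau(P)\|_1=\tau(1)=\alpha^{m_1}\frac{\alpha-\beta+(1-\alpha)\beta^j}{1-\beta}<1 .$$
This exceeds the factor in [1, Theorem 1], whose derivation treats $f$ as independent of the iterate.

All our results hold for any nonconstant polynomial $\tau$ with nonnegative coefficients and $\rho=\tau(1)<1$. In particular they cover the power and inner-outer iterations. Throughout, $\delta=\rho^k$.

### 2.2 The generalized Arnoldi method

For a positive diagonal matrix $G$, let $\langle u,u'\rangle_G=u^TGu'$. A *cycle* applied to $x\neq0$ returns a minimizer of
$$\eta_G(u)=\frac{\|(I-A)u\|_G}{\|u\|_G},\qquad 0\ne u\in\mathcal K_m(A,x)=\operatorname{span}\{x,Ax,\dots,A^{m-1}x\}.$$
This is the vector computed by the singular value decomposition in [1, Algorithm 3]. The choice $G=I$ gives the method of [3].

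We call the weights *bounded* if every $G$ has condition number at most a fixed $\chi$. We call them *continuous* if $G$ depends continuously on the nonzero residuals met so far in the current round of Algorithm 1, and is unaffected by rescaling them. Examples with both properties are $G=I$ and $G_{ii}=\max\{|r_i|/\|r\|_\infty,1/\chi\}$. Here $r$ is the residual of the preceding cycle's output, or of the round's input for the first cycle. The *residual weights* of [1, 5] are $G_{ii}=|r_i|/\|r\|_1$, and these are not bounded.

### 2.3 The hybrid algorithm

> **Algorithm 1.** One round $x\mapsto\Phi(x)$, for a probability vector $x$.
> 1. Apply $k$ sweeps to obtain $\tilde x=S^k(x)$.
> 2. Starting from $\tilde x$, apply $q\ge1$ successive cycles to obtain $u$.
> 3. Return $\Phi(x)=|u|/\|u\|_1$, with the absolute value taken entrywise.

Steps 2 and 3 form the *Arnoldi phase*. The listings in [1] normalize in the 2-norm. We normalize to a probability vector because the fixed point of $S$ has sum one.

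Let $k_{\rm glob}(n)$ be the least $k_0$ such that, for every $k\ge k_0$ and every $P$ of order $n$, the rounds converge to $\pi$ from every probability vector. Define $k_{\rm loc}(n)$ in the same way, requiring convergence only from some neighborhood of $\pi$.

## 3 Main Results

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the meaning of "sufficiently large $k$", depend only on $\alpha,\tau,m,q,\chi$.

### 3.1 A sufficient number of sweeps

**Theorem 1.** *Let the weights be bounded, and put $C_0=8\chi^q/(1-\alpha)$. If $C_0n^{3/4}\delta\|x-\pi\|_1\le1$, then*
$$\|\Phi(x)-\pi\|_1\le2C_0\sqrt n\,\delta\,\|x-\pi\|_1 .$$
*Hence, for $n\ge2$, the rounds converge locally if $2C_0\sqrt n\,\delta<1$, and globally if $2C_0n^{3/4}\delta\le1$.*

*Proof.* Put $E=\|x-\pi\|_1$, $a=\|\pi\|_2\ge n^{-1/2}$ and $M=I-\alpha P$. The matrix $M^{-1}$ is nonnegative, has column sums $1/(1-\alpha)$, and satisfies $M^{-1}e=n\pi/(1-\alpha)$. Therefore
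$$\|M^{-1}\|_2\le\big(\|M^{-1}\|_1\|M^{-1}\|_\infty\big)^{1/2}\le\frac{\sqrt{na}}{1-\alpha}.$$

We have $\|\tilde x-\pi\|_1\le\delta E\le a/2$, so $\eta_I(\tilde x)\le4\delta E/a$. A cycle does not increase its own $\eta_G$, so it multiplies $\eta_I$ by at most $\chi$. Thus $\eta_I(u)\le4\chi^q\delta E/a$.

Write $u=s\pi+d$ with $e^Td=0$. Then $(I-A)u=Md$, and
$$\|d\|_2\le\|M^{-1}\|_2\,\eta_I(u)\|u\|_2\le\tfrac12C_0\delta E\sqrt{n/a}\,\|u\|_2\le\tfrac12\|u\|_2 .$$
Hence $\|u\|_2\le2|s|a$, and we may scale $u$ so that $s=1$. It follows that
$$\|d\|_1\le\frac{\sqrt n\,\|Md\|_2}{1-\alpha}\le\frac{2a\sqrt n\,\eta_I(u)}{1-\alpha}\le C_0\sqrt n\,\delta E .$$
Both $\||u|-\pi\|_1$ and $|\|u\|_1-1|$ are at most $\|d\|_1$, which proves the estimate. The local statement follows by induction, and the global one because $E\le2$. ∎

### 3.2 A family of link matrices

From now on $m\ge3$, and $k$ and $n$ are large. We construct matrices on which a cycle undoes all $k$ sweeps. The use of a companion matrix to control a Krylov space follows Greenbaum, Pták and Strakoš [13]. Here we must also keep the matrix stochastic and the teleportation uniform.

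Choose $1\le N\le n/5$ and divide the pages into three groups:

- $N$ *feeders*, which together form state $0$;
- $m-1$ *hubs*, which form states $1,\dots,m-1$;
- $L=n-N-m+1\ge3n/4$ *bulk* pages, each linking only to itself.

Each feeder or hub keeps weight $1-2\theta$, spreads weight $\theta$ evenly over the bulk, and sends weight $\theta$ to the next state. From state $m-1$, this last weight goes to states $m-3$ and $0$ in proportions $1-\gamma$ and $\gamma$. Weight sent to state $0$ is spread evenly over the feeders. We take
$$\theta=\frac{\rho\,\vartheta}{\tau'(1)\,k},\qquad\vartheta\in\mathcal I=[\vartheta_-,\vartheta_+].$$
The constants $\gamma\in(0,1)$ and $0<\vartheta_-<\vartheta_+$ are fixed in Lemma 1.

Masses on the $m$ states are recorded as elements $f=\sum_{i<m}f_iz^i$ of
$$\mathcal R=\mathbb R[z]/\big(z^m-(1-\gamma)z^{m-3}-\gamma\big),\qquad\|f\|=\sum_i|f_i| .$$
Multiplication by $z$ is column stochastic. Hence this norm is submultiplicative, and $f\mapsto f(1)$ is multiplicative. Let $\mathcal H=\{f:f_0=0\}$ be the subspace of masses on the hubs.

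Let $Jf\in\mathbb R^n$ have entry $f_0/N$ on each feeder, $f_i$ on hub $i$, and $-f(1)/L$ on each bulk page. Then $e^TJf=0$ and $PJf=J(bf)$, where $b=1-2\theta+\theta z$. Define
$$\mu=1-\alpha b,\qquad y=\frac{\mu(1)}{2\mu},\qquad g=\Big(\frac{\rho}{\tau(b)}\Big)^k,\qquad[s,r]=s\pi+J(yr).$$
The inverses exist because $\|\alpha b\|<1$ and $\tau(b)=\rho+O(1/k)$. Direct substitution gives
$$A[s,r]=[s,\alpha br],\qquad(I-A)[s,r]=\tfrac12\mu(1)Jr,\qquad S^k([1,r])=[1,\delta r/g].\tag{1}$$

Each state is reachable from any other in at most $m-1$ moves. The series $1/\mu=\sum_i(\alpha b)^i$ therefore yields
$$y(1)=\tfrac12,\qquad y_1\gtrsim1/k,\qquad k^{1-m}\lesssim(yz^i)_l\le\tfrac12\quad(0\le i,l<m).\tag{2}$$

Let $e_B$ be the uniform probability vector on the bulk, and put $\hat v=(N+z+\dots+z^{m-1})/n$. Then
$$v=e_B+J\hat v,\qquad\pi=e_B+J(py),\qquad p=\frac{2(1-\alpha)}{\mu(1)}\,\hat v,\tag{3}$$
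where the formula for $\pi$ is checked by applying $I-\alpha P$. Since $\mu(1)\ge1-\alpha$, the mass of $\pi$ outside the bulk is at most $(N+m-1)/n\le1/4$.

Our iterates will have the form
$$x(t,w)=[1,t(1+w)],\qquad t>0,\quad w\in\mathcal H,\quad\|w\|\le k^{-m}.$$
By (2), $y(1+w)$ has positive coefficients. Hence
$$\|x(t,w)-\pi\|_1=t\,(1+w(1)),\tag{4}$$
and $x(t,w)$ is a positive probability vector when $t\le1$.

Finally, put
$$\zeta=2+\frac{1-\alpha}{\alpha\theta}\asymp k,\qquad\psi(f)=\sum_{i<m}f_i\zeta^i .$$
The functional $\psi$ is linear, with $\psi(1)=1$ and $|\psi(f)|\lesssim k^{m-1}\|f\|$.

**Lemma 1.** *There are a rational $\gamma\in(0,1)$ and an interval $\mathcal I$, depending only on $m$, with the following properties for large $k$. We have $\|g\|\lesssim1$ on $\mathcal I$, $\psi(g)\gtrsim k^{m-1}$ at $\vartheta_+$, and $-\psi(g)\gtrsim k^{m-1}$ at $\vartheta_-$.*

*Proof.* Since $\tau(b)/\rho=1+\vartheta(z-2)/k+O(k^{-2})$, we have $g=\exp(\vartheta(2-z))+O(1/k)$ uniformly for bounded $\vartheta$. Also $\psi(g)/\zeta^{m-1}=g_{m-1}+O(1/k)$. It suffices to show that the last coefficient of $\exp(-\vartheta z)$ passes from negative to positive values.

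For $\gamma=0$, averaging over the cube roots of unity shows that this coefficient is
$$\sum_{\substack{i\ge m-1\\ i\equiv m-1\ (\mathrm{mod}\ 3)}}\frac{(-\vartheta)^i}{i!}=\frac13\exp(-\vartheta)+\frac23\exp(\vartheta/2)\cos\Big(\frac{\sqrt3}2\vartheta+c_m\Big)-Q_m(\vartheta),$$
with a constant $c_m$ and a polynomial $Q_m$. It takes both signs at arbitrarily large $\vartheta$. Choose $\vartheta_-<\vartheta_+$ accordingly. By continuity, the two signs persist for small rational $\gamma>0$. ∎

**Lemma 2.** *If $r$ is invertible in $\mathcal R$, then $\mathcal K_m(A,[s,r])=\{[s\psi(r'/r),r']:r'\in\mathcal R\}$.*

*Proof.* By (1), $Q(A)[s,r]=[Q(1)s,Q(\alpha b)r]$ for every polynomial $Q$. As $Q$ ranges over the polynomials of degree less than $m$, so does $f(z)=Q(\alpha(1-2\theta+\theta z))$. Moreover $Q(1)=f(\zeta)=\psi(f)$. Put $r'=fr$. ∎

Consider a round started at $x(t,w)$. Suppose that its cycles so far have returned vectors $[s_i,1+w^{(i)}]$ with $w^{(i)}\in\mathcal H$ and $\|w^{(i)}\|\le k^{-m}$. By (1) and Lemma 2, the successive search spaces are $\{[\varphi_i(r),r]:r\in\mathcal R\}$, where
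$$\varphi_1(r)=\frac1{t\delta}\,\psi\Big(\frac{gr}{1+w}\Big),\qquad\varphi_{i+1}(r)=s_i\,\psi\Big(\frac r{1+w^{(i)}}\Big).\tag{5}$$
Since $s_i=\varphi_i(1+w^{(i)})$, consecutive values of $s_i$ differ by a factor $1+O(1/k)$. Consequently
$$s_i=\frac{1+O(1/k)}{t\delta}\Big(\psi(g)+O\big(k^{m-1}(\|w\|+\|w^{(1)}\|)\big)\Big),\tag{6}$$
and every functional in (5) satisfies
$$|\varphi_i(r)|\lesssim\frac{k^{2m-2}}{t\delta}\|r\|.\tag{7}$$

The next lemma says that a cycle returns a vector whose residual nearly vanishes on the hubs.

**Lemma 3.** *Let $\varphi$ be a linear functional on $\mathcal R$, and put $u(r)=[\varphi(r),r]$. Suppose that $\sigma>0$ and $\kappa\ge1$ satisfy $\sigma\kappa\le1/2$, and that for all $w\in\mathcal H$*
$$\|J1\|_G\le\sigma,\qquad\|Jw\|_G\ge\|w\|,\qquad|\langle J1,Jw\rangle_G|\le\sigma^2\|w\|,\tag{8}$$
$$\|u(w)\|_G\le\kappa\,\|u(1)\|_G\|w\|.\tag{9}$$
*Then the minimizer of $\eta_G$ on $u(\mathcal R)$ is unique up to scaling. It equals $u(1+w)$ with $w\in\mathcal H$ and $\|w\|\le3\sigma^2\kappa$, and $w$ depends continuously on $\theta$, $\varphi$ and $G$.*

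*Proof.* By (1), we must minimize $\|Jr\|_G^2/\|u(r)\|_G^2$. The minimum $\lambda$ is the smallest eigenvalue of the symmetric definite problem
$$\langle Jr,Jr'\rangle_G=\lambda\langle u(r),u(r')\rangle_G\quad\text{for all }r'\in\mathcal R.\tag{10}$$
Trying $r=1$ gives $\lambda\le\sigma^2/\|u(1)\|_G^2$. Thus, for $w\in\mathcal H$,
$$\lambda\|u(w)\|_G^2\le\sigma^2\kappa^2\|w\|^2\le\tfrac14\|Jw\|_G^2 .$$
The eigenspace therefore meets the hyperplane $\mathcal H$ only in $0$. So $\lambda$ is simple, and it has an eigenvector $1+w$ depending continuously on the data. Taking $r=1+w$ and $r'=w$ in (10) gives
$$\tfrac34\|w\|^2\le\tfrac34\|Jw\|_G^2\le|\langle J1,Jw\rangle_G|+\lambda\|u(1)\|_G\|u(w)\|_G\le\sigma^2(1+\kappa)\|w\| .\qquad∎$$

For bounded weights, scale the diagonal of $G$ into $[m,m\chi]$. The vectors $J1$ and $Jw$ overlap only on the bulk, so (8) holds with $\sigma^2=2m\chi/N$. Up to a constant, (9) can then be checked in the 2-norm.

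### 3.3 Spurious fixed points

**Theorem 2.** *Let $m\ge3$, let the weights be bounded and continuous, and let $k$ be sufficiently large. If $0<t\le1$ and*
$$t\,n^{3/4}\delta\ge k^{2m},$$
*then there are a column-stochastic $P$ of order $n$ and a positive probability vector $x$ such that*
$$\Phi(x)=x,\qquad\|x-\pi\|_1=t\,(1+O(k^{-m})).$$

*Proof.* The hypothesis makes $n$ exponentially large in $k$. Take $N=\lfloor\sqrt n\rfloor$. Then $\sigma\asymp n^{-1/4}$, and (3) gives $\|\pi\|_2\lesssim n^{-1/2}$.

We first show that
$$\|[s,1]\|_2\gtrsim1/k\quad\text{for every real }s.\tag{11}$$
If $|s|\le c\sqrt n/k$ with $c$ a small constant, the entry on hub 1 is at least $y_1-|s|\|\pi\|_2\gtrsim1/k$. Otherwise $|s|\ge2$, and the bulk entries sum to at least $\frac34|s|-\frac12\ge\frac12|s|$ in modulus. Their 2-norm is then at least $|s|/(2\sqrt n)\gtrsim1/k$. This proves (11).

Let $\mathcal D=\{w\in\mathcal H:\|w\|\le k^{-m}\}$, and run a round from $x(t,w)$ with $(\vartheta,w)\in\mathcal I\times\mathcal D$. We argue by induction on the cycles. By (7) and (11), condition (9) holds with
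$$\kappa\lesssim k+\frac{k^{2m-1}}{t\delta\sqrt n},\qquad\text{so}\qquad\sigma\kappa\lesssim\frac k{n^{1/4}}+\frac{k^{2m-1}}{t\delta n^{3/4}}\lesssim\frac1k .$$
Lemma 3 applies and gives $\|w^{(i)}\|\lesssim n^{-1/4}$. Hence $w^{(i)}\in\mathcal D$, which continues the induction. The final output $[s_q,1+w^{(q)}]$ depends continuously on $(\vartheta,w)$.

By (6) and Lemma 1, for every $w\in\mathcal D$ we have
$$ts_q<0\ \text{ at }\vartheta_-,\qquad ts_q>1\ \text{ at }\vartheta_+.\tag{12}$$
Let $\Pi$ be the nearest-point projection onto $\mathcal I$. By Brouwer's theorem, the continuous map
$$(\vartheta,w)\longmapsto\big(\Pi(\vartheta+1-ts_q),\,w^{(q)}\big)$$
of $\mathcal I\times\mathcal D$ into itself has a fixed point. By (12), its first coordinate is interior to $\mathcal I$. Hence $ts_q=1$ and $w^{(q)}=w$. The last cycle thus returns $[1/t,1+w]$, a multiple of the positive probability vector $x(t,w)$. Equation (4) gives the distance. ∎

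**Remark 1.** The exponent $3/4$ comes from the denominator of $\eta_G$. For $t=1$, the spurious vector is concentrated in 2-norm on the hubs, while its residual is spread over $\sqrt n$ feeders. Up to powers of $k$, its quotient is $n^{-1/4}$. After the sweeps the error is only of order $\delta$. However, the residual now lies on the hubs and the vector is nearly uniform, so the quotient is about $\delta\sqrt n$ when $\delta\ll n^{-1/2}$. For $\delta\gg n^{-3/4}$ the cycle prefers the wrong vector.

**Remark 2.** When $2C_0\sqrt n\,\delta<1$, Theorem 1 guarantees convergence within distance $1/(C_0n^{3/4}\delta)$ of $\pi$. Whenever $n^{3/4}\delta\ge k^{2m}$, Theorem 2 shows that this radius is optimal up to a factor $O(k^{2m})$.

### 3.4 Failure near the solution and from the uniform vector

**Theorem 3.** *Let $m\ge3$, let $k$ be sufficiently large, and suppose that $\sqrt n\,\delta\ge k^{m+1}$. There is a column-stochastic $P$ of order $n$ such that, for any choice of bounded weights, the 1-norm error is at least $1/6$ after all but finitely many rounds. This happens*

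1. *from some starting vectors arbitrarily close to $\pi$;*
2. *when the method begins with an Arnoldi phase applied to $v=e/n$.*

*Proof.* Take $N=\lfloor n/5\rfloor$, so that $\sigma\asymp n^{-1/2}$. By Lemma 1 and the intermediate value theorem, we can choose $\vartheta$ with
$$\psi(g)=\delta/4 .$$
Put $\varepsilon=\delta k^{-m}$. We claim that if $x(t,w)$ is a probability vector with $\|w\|\le\varepsilon$, then
$$\Phi(x(t,w))=x(t',w'),\qquad\|w'\|\le\varepsilon,\qquad t'\ge\min\{3t,1/5\}.\tag{13}$$

By (4), $t\le3$. By (2) and (3), the entry of $\pi$ on hub 1 is $\gtrsim1/k$. Hence $\|[s,1]\|_2\gtrsim s/k$ for $s>0$. Formula (5) gives
$$\varphi_1(1)=\frac{1/4+O(1/k)}t,\qquad|\varphi_1(r)|\lesssim\frac{k^{m-1}}{t\delta}\|r\| .$$
So (9) holds with $\kappa\lesssim k^m/\delta$, and $\sigma\kappa\lesssim1/k$. Lemma 3 yields
$$\|w^{(1)}\|\lesssim\frac{k^m}{n\delta}\le\frac{\varepsilon}{k^2},$$
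and (6) then gives $s_1=(1/4+O(1/k))/t$.

In each later cycle, $s_i\gtrsim1$, $\varphi_{i+1}(1)=s_i(1+O(1/k))$ and $|\varphi_{i+1}(r)|\lesssim k^{m-1}s_i\|r\|$. Thus Lemma 3 applies with $\kappa\lesssim k^m$. The last output is
$$u=[s,1+w^{(q)}],\qquad s=\frac{1/4+O(1/k)}t,\qquad\|w^{(q)}\|\lesssim\varepsilon/k^2 .$$

The entries of $u$ outside the bulk are positive. If its common bulk entry is nonnegative, the round returns $x(1/s,w^{(q)})$, and (13) holds.

Otherwise let $-\nu/2$ be the sum of the bulk entries. Since
$$0>-\nu/2\ge\tfrac34s-\tfrac12(1+\varepsilon),$$
we have $s<1$ and $0<\nu\le1+\varepsilon$. By (3), $e_B=[1,-p]$, so
$$|u|=u+\nu e_B=[s+\nu,\,1+w^{(q)}-\nu p].$$
Here $p_0\le2/5$ and $\|p-p_0\|\lesssim1/n\le\varepsilon/k^2$. The round therefore returns $x(t',w')$ with
$$t'=\frac{1-\nu p_0}{s+\nu}\ge\frac15,\qquad w'=\frac{w^{(q)}-\nu(p-p_0)}{1-\nu p_0},\qquad\|w'\|\le\varepsilon .$$
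This proves (13). Together with (4), it gives assertion 1 for the starting vectors $x(t,0)$, $0<t\le1$.

For assertion 2, equation (3) gives $v=[1,r_v]$ with
$$r_v=\frac{2\alpha\theta}{\mu(1)}(2-z)\hat v,\qquad\hat v=\frac Nn\big(1+O(1/n)\big).$$
The element $1/(2-z)=\sum_iz^i/2^{i+1}$ has norm 1, and all its coefficients are at least $2^{-m}$. By Lemma 2, the first search space has $\varphi(r)=\psi(r/r_v)$. Thus $\varphi(1)\asymp k^m$ is positive and $|\varphi(r)|\lesssim k^m\|r\|$. Lemma 3 applies with $\kappa\lesssim k$, and the later cycles are treated as above. The initial phase returns $x(t,w)$ with $t\asymp k^{-m}$ and $\|w\|\le\varepsilon$, to which (13) applies. ∎

**Corollary 1.** *For $m\ge3$ and bounded continuous weights, in particular for $G=I$,*
$$k_{\rm loc}(n)=\tfrac12\ell_n+O(\log\log n),\qquad k_{\rm glob}(n)=\tfrac34\ell_n+O(\log\log n).$$

*Proof.* Theorem 1 gives the upper bounds. For $\omega\in\{1/2,3/4\}$, take
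$$k=\Big\lfloor\frac{\omega\log n-(2m+1)\log\log n}{\log(1/\rho)}\Big\rfloor .$$
Then $n^\omega\delta\ge(\log n)^{2m+1}\ge k^{2m}$ for large $n$. Apply Theorem 3 for $\omega=1/2$, and Theorem 2 with $t=1$ for $\omega=3/4$. ∎

**Remark 3.** Logarithmically many sweeps are also necessary on unweighted graphs with loops allowed. The proof of Theorem 3 only needs $\psi(g)=\delta/4+O(\delta/k)$. Since $\|dg/d\theta\|\lesssim k$ and $|d\zeta/d\theta|\lesssim k^2$, we have $|d\psi(g)/d\theta|\lesssim k^m$. So $\theta$ may be rounded to a multiple of $1/n$, and the entries of $P$ then have a common denominator $D=O(n^3)$.

Replace each page by $D$ copies, and link copy $l$ of page $j$ to copies $l+1,\dots,l+DP_{ij}$ (mod $D$) of page $i$. On vectors that are constant across copies, the algorithm is unchanged apart from an averaging of the weights. Taking $n=\lceil k^{2m+2}\delta^{-2}\rceil$ gives an unweighted graph with $\rho^{-O(k)}$ pages on which both assertions of Theorem 3 hold.

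### 3.5 The adaptive residual weights

Residual weights are small on the bulk. In our examples this shrinks $\|\pi\|_G$ and makes the failure worse.

**Theorem 4.** *Let $m\ge3$, let $q$ be odd, and use the residual weights. If $k$ is sufficiently large and $n\delta\ge k^{60qm}$, there are a column-stochastic $P$ of order $n$ and a positive probability vector $x$ with*
$$\Phi(x)=x,\qquad\|x-\pi\|_1=1+O(k^{-m}).$$
*All weights used in this round are positive. Consequently $k_{\rm glob}(n)\ge\ell_n-O(\log\log n)$.*

*Proof.* Put $B=k^{2qm}$, $N=B^{10}$ and $t=1$, so that $n\delta\ge N^3$. For $h\in[1/B,B]^{m-1}$, let $w_h=N^{-1}\sum_{l\ge1}h_lz^l$. By (1), the weights generated by $[s,1+w_h]$ are, after rescaling, $1$ on the feeders, $h_l$ on hub $l$, and $N(1+w_h(1))/L$ on the bulk.

Consider a cycle with these weights whose functional satisfies (7). We claim that it returns $u(1+w_{h'})$ with
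$$k^{-m}\le h_lh'_l\le k^m\qquad(1\le l<m).\tag{14}$$

Define $\langle f,f'\rangle_h=f_0f'_0/N+\sum_{l\ge1}h_lf_lf'_l$. The bulk part of $Jf$ has squared $G$-norm $O(N\|f\|^2/n^2)$. By (3), $\|\pi\|_G\lesssim B^{1/2}N/n$, and so (7) gives $\|\varphi(r)\pi\|_G\lesssim B^2N^{-2}\|r\|$. Therefore
$$\begin{aligned}\langle Jr,Jr'\rangle_G&=\langle r,r'\rangle_h+O(N^{-4})\|r\|\|r'\|,\\ \langle u(r),u(r')\rangle_G&=\langle yr,yr'\rangle_h+O(N^{-1})\|r\|\|r'\| .\end{aligned}$$
By (2), $B^{-2}\le\langle y,yz^l\rangle_h\le B$ for $0\le l<m$. Hence Lemma 3 applies to the matrix $mB\,G$ with $\sigma^2=2mB/N$ and $\kappa=B^2$. The output is $u(1+w')$ with $\|w'\|\lesssim B^{-7}$, and so
$$\langle u(1+w'),u(z^l)\rangle_G=\langle y,yz^l\rangle_h\,(1+O(B^{-4})).$$

Write $w'=w_{h'}$. Take $r'=z^l$ and $r'=1$ in (10), and divide the two equations:
$$h_lh'_l=(1+O(B^{-4}))\frac{\langle y,yz^l\rangle_h}{\langle y,y\rangle_h}+O(N^{-3}).$$
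The quotient is a weighted mean of the numbers $(yz^l)_i/y_i$. By (2), it lies between constant multiples of $k^{1-m}$ and $k^{m-1}$. This proves (14).

Now let $\mathcal B=[k^{-qm},k^{qm}]^{m-1}$, and run a round from $x(1,w_h)$ with $h=h^{(0)}\in\mathcal B$. By (14) and induction, its cycles return vectors $[s_i,1+w_{h^{(i)}}]$ with $h^{(i)}\in[1/B,B]^{m-1}$. In particular $\|w_{h^{(i)}}\|\le k^{-m}$, so (6), (7) and (12) remain valid. All outputs are continuous in $(\vartheta,h)$.

Since $q$ is odd, $h_lh_l^{(q)}$ is the product of the $q$ numbers $h_l^{(i)}h_l^{(i+1)}$ raised to the powers $(-1)^i$. It therefore lies in $[k^{-qm},k^{qm}]$. Thus
$$(\vartheta,h)\longmapsto\Big(\Pi(\vartheta+1-s_q),\ \big((h_lh_l^{(q)})^{1/2}\big)_l\Big)$$
maps $\mathcal I\times\mathcal B$ continuously into itself. At a Brouwer fixed point, $h^{(q)}=h$, and (12) gives $s_q=1$. Then $x=x(1,w_h)$ is fixed by $\Phi$, and (4) gives its distance from $\pi$. The bound on $k_{\rm glob}$ follows as in Corollary 1. ∎

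**Remark 4.** Compare Theorem 4 with Corollary 1. For $q=3$, one of the values suggested in [1], residual weighting raises the worst-case number of sweeps by a factor of at least $4/3-o(1)$ over no weighting at all.

## 4 Conclusions

For fixed $m\ge3$ and bounded continuous weights, no number of sweeps independent of $n$ guarantees convergence for all longer splitting phases. Up to powers of $\log n$, the sweeps must reduce the error by $n^{-1/2}$ for local convergence and by $n^{-3/4}$ for global convergence, and these reductions suffice. With residual weights and an odd number of cycles, a reduction by about $n^{-1}$ is necessary. These are asymptotic worst-case results, and they are compatible with the speedups measured in [1].

Several questions remain. The fixed points of Theorems 2 and 4 use tuned link weights and special starting vectors. For bounded weights and the uniform start, we only know that the leading constant lies between $1/2$ and $3/4$. The sharp constants for unweighted graphs are also open, as are an upper bound for residual weights, their behavior for even $q$, and the thick restarted case.
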